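# Lyapunov functions for QUARKS models: two Kronecker terms can require full Kronecker rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A QUARKS model describes a two-dimensional sensor network by coefficient matrices that are sums of $r$ Kronecker products. We ask how many Kronecker products are needed to write a Lyapunov function for a stable model of this kind. If the shorter side of the grid is $N$, every matrix is a sum of $N^2$ products, and one product suffices when $r=1$. We prove that all $N^2$ can be necessary already for $r=2$, on every grid whose sides differ by at least two. On a square grid, two terms can require $(N-2)^2$ products and three terms can require $N^2$. The obstruction occurs on open sets of models. It also yields models whose stationary covariance is incompressible whatever the noise covariance. Finally, among models with $\|A^m\|_2<1$ on grids of any size, the worst-case number of products is $r^{\Theta(m)}$. This exponential growth already occurs for nilpotent models with no transient amplification.

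## I. Introduction

A structured model of a large network is most useful when the structure carries over to analysis and control. The first object that should inherit it is the Lyapunov function. Decomposable systems can be analyzed through small decoupled inequalities [2]. Stable positive systems have diagonal Lyapunov matrices, and sufficient conditions for block-diagonal ones are given in [3].

Sinquin and Verhaegen [1] introduced QUARKS models, which are Vector Auto-Regressive (VAR) models on an $N\times N$ grid with coefficient matrices

$$A=\sum_{j=1}^r X_j\otimes Y_j. \tag{1}$$

Such a matrix is stored with $2rN^2$ numbers instead of $N^4$. Their motivations include global stability of the network and scalable control design, and they promote stability by regularization. Whether a stable model (1) has a Lyapunov function in the same compressed format is not examined there.

There are reasons to expect that it does. The stability of a single Kronecker product is determined by its factors [4]. Kronecker sums, which have two terms, can be analyzed and stabilized factor by factor [5], and stable ones have inverses with accurate approximations of low Kronecker rank [6]. Kronecker-structured solvers for the discrete Lyapunov equation are studied in [7]. Moreover, a Lyapunov function only has to satisfy an inequality. A lower bound must therefore hold for every right-hand side of the Lyapunov equation at once. We know of no earlier lower bound of this kind on the Kronecker rank.

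The closest negative results are those of Ahmadi and Jungers [8]. They show that switched systems can require Lyapunov functions of arbitrarily large degree or number of pieces. Here the system is time-invariant, so a quadratic Lyapunov function always exists and only its spatial structure is at stake. As in [8], one of our arguments takes a limit of normalized Lyapunov functions at the stability boundary. The main work is to find a two-term matrix for which this limit is unique and has full Kronecker rank.

This paper makes two main contributions. The first is the worst-case Kronecker rank of Lyapunov functions. We determine it exactly for every $r$ and every grid, except for $r=2$ on nearly square grids, where we determine it up to $4N-4$. The second is a pair of bounds that do not depend on the grid and are both exponential in the time the model takes to contract.

Section II collects facts on the Kronecker rank, and Section III formulates the problem. Section IV constructs the models that require full rank. Section V derives the grid-independent bounds, and Section VI gives two small examples.

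*Notations.* Matrices are real. Rows and columns are numbered from $0$, and $e_0,e_1,\dots$ are the standard basis vectors. The *lower shift* maps $e_x$ to $e_{x+1}$ and the last basis vector to $0$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. A matrix is *stable* if its spectral radius is less than one. The grid has size $N_1\times N_2$, and $N=\min(N_1,N_2)$. An array $S\in\mathbb R^{N_1\times N_2}$ is identified with the vector $\sum s_{x,y}\,e_x\otimes e_y$, so that $X\otimes Y$ acts by $S\mapsto XSY^T$. The *rank of a vector* is the rank of the corresponding array. A *subgrid* is the product of a set of rows and a set of columns.

## II. Preliminaries

**Definition 1.** The Kronecker rank $\operatorname{kr}(A)$ is the least $r$ for which (1) holds with $X_j\in\mathbb R^{N_1\times N_1}$ and $Y_j\in\mathbb R^{N_2\times N_2}$.

Let $\mathcal R$ be the linear rearrangement of entries that sends $X\otimes Y$ to $\operatorname{vec}(X)\operatorname{vec}(Y)^T$. Then $\operatorname{kr}(A)=\operatorname{rank}\mathcal R(A)$, see [9]. Hence $\operatorname{kr}(A)\le N^2$, and the matrices attaining this value form an open set. The Kronecker rank is subadditive, submultiplicative and invariant under transposition.

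**Lemma 1.** Let the array of a vector $w$ have nonzero singular values $\sigma_1,\dots,\sigma_q$. Then the nonzero singular values of $\mathcal R(ww^T)$ are the $q^2$ products $\sigma_i\sigma_j$. In particular, $\operatorname{kr}(ww^T)=q^2$.

**Proof.** Write $w=\sum_i\sigma_i\,a_i\otimes b_i$ with orthonormal families $(a_i)$ and $(b_i)$. Then

$$ww^T=\sum_{i,j}\sigma_i\sigma_j\,(a_ia_j^T)\otimes(b_ib_j^T),$$

and both families of factors are orthonormal for the Frobenius inner product. ∎

## III. Problem formulation

### A. Certificates for QUARKS models

Temporal order one is enough for all the phenomena below. We therefore consider

$$S(k+1)=\sum_{j=1}^r X_jS(k)Y_j^T+E(k),$$

where $E(k)$ is white noise. The coefficient matrix is (1).

**Definition 2.** A *certificate* for $A$ is a symmetric matrix $P$ such that

$$P\succ0,\qquad P-A^TPA\succ0. \tag{2}$$

For stable $A$, we denote by $\ell(A)$ the least Kronecker rank of a certificate.

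The factors of $P$ need not be symmetric or positive. Condition (2) says that $\|P^{1/2}AP^{-1/2}\|_2<1$. It follows that $P$ is a certificate for every power $A^q$, $q\ge1$, and that $P^{-1}$ is a certificate for $A^T$.

### B. The certification problem

We seek

$$\Lambda_r(N_1,N_2)=\max\{\ell(A):\ A\text{ stable},\ \operatorname{kr}(A)\le r\}.$$

The next lemma transfers lower bounds between grids.

**Lemma 2.** Let $A$ be stable and $q\ge 1$. Suppose that the arrays supported on a subgrid form an invariant subspace of $A^q$, on which $A^q$ acts as $B$. Then $\ell(A)\ge\ell(B)$. Consequently, $\Lambda_r$ is nondecreasing in $N_1$ and $N_2$.

**Proof.** Let $P$ be a certificate for $A$. Its principal submatrix on the subgrid is a certificate for $B$. This submatrix is obtained by taking principal submatrices of the factors, so its Kronecker rank is at most $\operatorname{kr}(P)$. For the last claim, pad the factors of a stable model with zero rows and columns. ∎

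## IV. Models whose certificates have full Kronecker rank

### A. Certificates near a Jordan block

**Lemma 3.** Let $H$ be nilpotent with a one-dimensional kernel, and let $w$ be a unit vector with $H^Tw=0$. For every $\varepsilon>0$ there are a neighborhood $\mathcal U$ of $I+H$ and a number $t_0$ with the following property. If $A\in\mathcal U$, or if $A=tH$ with $t\ge t_0$, then every nonzero $P\succeq0$ with $A^TPA\preceq P$ satisfies

$$\Big\|\frac{P}{\operatorname{tr}P}-ww^T\Big\|_F<\varepsilon. \tag{3}$$

**Proof.** Otherwise there are matrices $A_i$, with either $A_i\to I+H$ or $A_i=t_iH$ and $t_i\to\infty$, and corresponding matrices $P_i$ of trace one that violate (3). A subsequence of the $P_i$ converges to some $P\succeq0$ with $\operatorname{tr}P=1$ and $P\ne ww^T$.

In the first case, $(I+H)^TP(I+H)\preceq P$. For every $z$, the sequence $P^{1/2}(I+H)^kz$ is therefore bounded. It is also polynomial in $k$, because $H$ is nilpotent. Hence it is constant, and $P^{1/2}H=0$.

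In the second case, $H^TP_iH\preceq t_i^{-2}P_i\to0$, so again $P^{1/2}H=0$.

In both cases the range of $P$ lies in $\ker H^T=\mathbb Rw$. Thus $P=ww^T$, a contradiction. ∎

Lemmas 1 and 3 lead us to look for the following objects.

**Definition 3.** A matrix $U$ on the grid is *saturated* if $U-I$ is nilpotent with a one-dimensional kernel, and the right and left null vectors of $U-I$ both have rank $N$.

### B. A saturated matrix with two terms

Let $N\ge1$ and $n=N+2$. Let $J\in\mathbb R^{n\times n}$ be the lower shift, and define $C\in\mathbb R^{n\times n}$ by

$$Ce_0=0,\qquad Ce_{x+1}=c_xe_x,\qquad c_x=(-1)^x\binom Nx,\quad 0\le x\le N.$$

The weights $c_x$ form an $N$-th finite difference, so that

$$\sum_{x=0}^Nc_x\,x^d=0\qquad\text{for }0\le d<N. \tag{4}$$

**Lemma 4.** The matrix polynomial $M(\lambda)=(\lambda I-J)^N-C$ satisfies

$$\det M(\lambda)=\lambda^{nN}.$$

The kernels of $M(0)$ and $M(0)^T$ are spanned respectively by

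$$v=e_0+e_{N+1},\qquad u=(-1)^Ne_0+e_{N+1}.$$

**Proof.** We first show that $\Theta=(I-J)^{-N}C$ is nilpotent. Introduce the polynomial of degree $N-1$

$$\pi(s)=\frac{(s+1)(s+2)\cdots(s+N-1)}{(N-1)!}.$$

The entry $(z,x)$ of $(I-J)^{-N}$ is $\pi(z-x)$ if $z\ge x$, and is zero otherwise. Since $\pi$ vanishes at $-1,\dots,1-N$, the entry equals $\pi(z-x)$ whenever $z-x\ge1-N$. For every $f\in\mathbb R^n$ we therefore have

$$(\Theta f)_z=\sum_{x=0}^Nc_x\,\pi(z-x)\,f_{x+1},\qquad 1\le z\le N+1. \tag{5}$$

For $0\le d\le N$, let $\mathcal V_d$ be the space of vectors whose entries $f_1,\dots,f_{N+1}$ are the values at $1,\dots,N+1$ of a polynomial of degree at most $d$. The entry $f_0$ is unrestricted. Put $\mathcal V_{-1}=\mathbb Re_0$.

If $f\in\mathcal V_d$, then $\pi(z-x)f_{x+1}$ is a polynomial in $(z,x)$ of total degree at most $N-1+d$. By (4), only its monomials of degree at least $N$ in $x$ contribute to (5). These have degree at most $d-1$ in $z$, and there are none if $d=0$. Hence $\Theta\mathcal V_d\subseteq\mathcal V_{d-1}$. As $\mathcal V_N=\mathbb R^n$ and $\Theta e_0=0$, the matrix $\Theta$ is nilpotent.

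Now let $\lambda\in\mathbb C\setminus\{0\}$ and $\Delta=\operatorname{diag}(\lambda^{-x})_{0\le x<n}$. Then $\Delta J\Delta^{-1}=\lambda^{-1}J$ and $\Delta C\Delta^{-1}=\lambda C$. It follows that

$$(\lambda I-J)^{-N}C=\lambda^{-N-1}\Delta\Theta\Delta^{-1}.$$

This matrix is nilpotent, so $\det M(\lambda)=\det(\lambda I-J)^N=\lambda^{nN}$.

Finally, consider $M(0)f=0$. Rows $0,\dots,N-1$ give $f_1=\dots=f_N=0$. Row $N$ gives $f_0=f_{N+1}$, and row $N+1$ gives $f_1=0$ again. The kernel is thus $\mathbb Rv$. The left kernel is then also a line, and it contains $u$ because $(-J^T)^Nu=(-1)^Ne_1=C^Tu$. ∎

Let $K\in\mathbb R^{N\times N}$ be the lower shift, and put $F=I+J$ and $G=F^{1-N}C$.

**Lemma 5.** On the $(N+2)\times N$ grid, the two-term map

$$U(S)=F\,S\,(I+K)+G\,S\,e_0e_{N-1}^T \tag{6}$$

is saturated.

**Proof.** Let $s_0,\dots,s_{N-1}$ be the columns of a complex array $S$. The equation $U(S)=(1+\lambda)S$ reads

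$$Fs_{y+1}=(\lambda I-J)s_y\quad(0\le y<N-1),\qquad Gs_0=(\lambda I-J)s_{N-1}.$$

As $F$ is invertible and commutes with $J$, this is equivalent to

$$s_y=F^{-y}(\lambda I-J)^ys_0\quad(0\le y<N),\qquad M(\lambda)s_0=0.$$

By Lemma 4, the only eigenvalue of $U$ is $1$. Its eigenspace is spanned by the array with columns $s_y=F^{-y}(-J)^yv$. The first nonzero entry of $s_y$ is in row $y$, so this array has rank $N$.

Next, let $W$ have the columns $w_y=(F^T)^y(-J^T)^{N-1-y}u$. For $y\ge1$, column $y$ of $U^T(W)-W$ is $J^Tw_y+F^Tw_{y-1}=0$. Column $0$ is

$$J^Tw_0+G^Tw_{N-1}=-M(0)^Tu=0.$$

Hence $W$ is a left eigenvector. The last nonzero entry of $w_y$ is in row $y+2$, so $W$ has rank $N$. ∎

### C. A saturated matrix with three terms on a square grid

This construction runs one tridiagonal system along each cyclic diagonal of the array and connects the diagonals in a chain. The tridiagonal matrix is a version of the classical Schwarz form [10].

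**Lemma 6.** There is a weighted lower shift $B\in\mathbb R^{N\times N}$ such that

$$T=Ne_0e_0^T+B-B^T$$

is similar to a single Jordan block with eigenvalue $1$. The right and left eigenvectors of $T$ have no zero entry.

**Proof.** Let $T_0$ be lower triangular with ones on the diagonal and twos below it. It is similar to a single Jordan block. Also $T_0=\mathbf 1\mathbf 1^T+\Omega$, where $\mathbf 1$ is the vector of ones and $\Omega$ is skew-symmetric. Orthogonal Hessenberg reduction gives an orthogonal $Q$ with first column $\mathbf 1/\sqrt N$ such that $Q^T\Omega Q$ is tridiagonal. Then $T=Q^TT_0Q$ has the stated form.

No subdiagonal entry of $T$ vanishes. Otherwise a skew-symmetric diagonal block would split off, and its eigenvalues would not be $1$.

Suppose that $Ta=a$ and $a_x=0$. The vector $(a_{x+1},\dots,a_{N-1})$ is then fixed by a skew-symmetric matrix, so it is zero. Rows $x,x-1,\dots,1$ of $Ta=a$ successively give $a_{x-1}=\dots=a_0=0$. The same argument applies to $T^T$. ∎

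**Lemma 7.** Let $Ze_y=e_{y+1\bmod N}$. On the $N\times N$ grid, the matrix

$$U=B\otimes Z-B^T\otimes Z^T+e_0e_0^T\otimes(NI+K) \tag{7}$$

is saturated.

**Proof.** For $0\le d<N$, let $z_d=(s_{x,\,x+d\bmod N})_{0\le x<N}$ be the $d$-th cyclic diagonal of $S$. In these coordinates, $U$ acts by

$$z_0\mapsto Tz_0,\qquad z_d\mapsto Tz_d+e_0e_0^Tz_{d-1}\quad(d\ge1).$$

It is block triangular, so its only eigenvalue is $1$. Let $a$ and $b$ be the right and left eigenvectors of $T$.

Consider an eigenvector of $U$, and let $z_d$ be its first nonzero diagonal. After scaling, $z_d=a$. If $d<N-1$, then $(I-T)z_{d+1}=a_0e_0$. Multiplying by $b^T$ gives $a_0b_0=0$, contrary to Lemma 6. The eigenspace is therefore spanned by the array that carries $a$ on diagonal $N-1$ and vanishes elsewhere.

The array that carries $b$ on diagonal $0$ is a left eigenvector. Both arrays have exactly one nonzero entry in each row and each column, so both have rank $N$. ∎

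### D. The worst-case Kronecker rank

**Theorem 1.** Let $N_1\ge N_2=N$.

1. $\Lambda_1(N_1,N_2)=1$.
2. If $N_1\ge N+2$, then $\Lambda_2(N_1,N_2)=N^2$. Otherwise, $(N_1-2)^2\le\Lambda_2(N_1,N_2)\le N^2$.
3. $\Lambda_r(N_1,N_2)=N^2$ for every $r\ge3$.

**Proof.** If $X\otimes Y$ is stable, the product of the spectral radii of $X$ and $Y$ is less than one. Replacing $(X,Y)$ by $(\alpha X,Y/\alpha)$ for a suitable $\alpha>0$ makes both factors stable. The Kronecker product of their certificates is a certificate for $X\otimes Y$, because the spectral norm is multiplicative under $\otimes$. This proves the first claim.

Let $U$ be saturated, with unit left eigenvector $w$. The matrix $\theta U$ is stable for $0<\theta<1$. By Lemma 1, all matrices close enough to $ww^T$ have Kronecker rank $N^2$. Lemma 3 then gives $\ell(\theta U)=N^2$ for $\theta$ close enough to $1$. Lemmas 5 and 7 thus show that

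$$\Lambda_2(N+2,N)=\Lambda_3(N,N)=N^2\qquad\text{for all }N\ge1.$$

The remaining claims follow from Lemma 2. When $3\le N_1\le N+1$, use the $N_1\times(N_1-2)$ subgrid. When $N_1\le2$, the stated lower bound is trivial. ∎

**Remark 1.** Two-term matrices behave much better under inversion. If $A=I+X\otimes Y$ is invertible, then $A^{-1}$ is a polynomial in $X\otimes Y$, and the Cayley–Hamilton theorem gives $\operatorname{kr}(A^{-1})\le N$. Stable nonnegative models also satisfy $\ell(A)\le N$, since they have diagonal certificates. Negative entries are therefore essential to reach $N^2$ when $N\ge2$.

The obstruction survives perturbation of the model, inversion of the certificate and approximation.

**Theorem 2.** Take $r=2$ on the $(N+2)\times N$ grid, or $r=3$ on the $N\times N$ grid, and let $0<\varepsilon<1/N$. There is a nonempty open set of factor matrices for which $A$ is stable and the following statements hold.

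1. Every certificate $P$ satisfies $\operatorname{kr}(P)=\operatorname{kr}(P^{-1})=N^2$.
2. Every nonzero $P\succeq0$ with $A^TPA\preceq P$ satisfies, for $0\le k\le N^2$,

$$\min_{\operatorname{kr}(\widehat P)\le k}\frac{\|P-\widehat P\|_F}{\|P\|_F}\ \ge\ \sqrt{1-\frac{k}{N^2}}-\varepsilon. \tag{8}$$

**Proof.** Let $U$ be given by (6) or (7), with left eigenvector $W$, and put $\Gamma=I\otimes(W^TW)^{-1/2}$. Replace $U$ by $\Gamma^{-1}U\Gamma$. This matrix has the same number of terms and is still saturated. Its left eigenvector $W(W^TW)^{-1/2}$ has orthonormal columns. Let $w$ be this eigenvector scaled to unit norm.

By Lemma 1, $\mathcal R(ww^T)$ has $N^2$ singular values equal to $1/N$. By the Eckart–Young theorem, the Frobenius distance from $ww^T$ to the matrices of Kronecker rank at most $k$ is $\sqrt{1-k/N^2}$.

For $A$ near $U$, Lemma 3 and the inequality $\|P\|_F\le\operatorname{tr}P$ now give (8). Taking $k=N^2-1$ shows that $\operatorname{kr}(P)=N^2$. The matrix $U^T$ is saturated too, and the inverse of a certificate for $A$ is a certificate for $A^T$. After shrinking the neighborhood, Lemmas 1 and 3 therefore give $\operatorname{kr}(P^{-1})=N^2$.

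The factor matrices for which $A$ is stable and lies in the interior of this neighborhood form an open set. It contains factors of $\theta U$ for $\theta$ slightly less than $1$. ∎

**Remark 2.** For every nonzero matrix $P$, the left-hand side of (8) is at most $\sqrt{1-k/N^2}$. Up to $\varepsilon$, these certificates are thus as hard to compress as any matrix on the grid.

**Remark 3.** Sums of Kronecker products are also used to model covariances [11]. Drive the model with coefficient matrix $A^T$ by white noise with any nonzero covariance $\Sigma_E$. Its stationary covariance satisfies $\Sigma=A^T\Sigma A+\Sigma_E$, so (8) applies to $\Sigma$. No choice of the noise makes this two-term process have a compressible covariance.

### E. Models with all poles at the origin

The preceding models have poles near the unit circle. Quadratic growth in the side of the grid also occurs with spectral radius zero.

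**Theorem 3.** Take $r=3$ on the $(N+2)\times N$ grid, or $r=2$ on the $10(N+2)\times10N$ grid. There are a nilpotent $A$ with $\operatorname{kr}(A)\le r$ and a number $t_0>0$ such that $\ell(tA)\ge N^2$ for all $t\ge t_0$.

**Proof.** See the Appendix. ∎

In particular, suppose that $P\succ0$ has Kronecker rank less than $N^2$ and that $(tA)^TP(tA)\prec\gamma^2P$ with $\gamma>0$. Then $\gamma>t/t_0$. The best bound on the spectral radius obtainable from such $P$ diverges with $t$, although the spectral radius is zero.

## V. Bounds independent of the network size

A model that contracts quickly does have a short certificate. The upper bound below is the classical truncation of the series that solves the Lyapunov equation. The lower bound shows that no other construction avoids its exponential cost.

**Theorem 4.** Let $r\ge2$ and $m\ge1$. Let $\Lambda_{r,m}$ be the largest value of $\ell(A)$ over all grids and all $A$ with $\operatorname{kr}(A)\le r$ and $\|A^m\|_2<1$. Then

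$$r^{\lfloor(m+1)/4\rfloor}\ \le\ \Lambda_{r,m}\ \le\ \frac{r^{2m}-1}{r^2-1}. \tag{9}$$

The lower bound holds already for matrices with entries in $\{0,1\}$ such that $\|A\|_2\le1$ and $A^m=0$.

We read the index $j$ in (1) as a letter sent from the column coordinate to the row coordinate. The dynamics will force a prescribed sign pattern on differences of diagonal entries of any certificate. The link between communication and the least rank of a sign pattern is due to Paturi and Simon [12].

**Proof.** *Upper bound.* The matrix $P=\sum_{k=0}^{m-1}(A^k)^TA^k$ satisfies

$$P-A^TPA=I-(A^m)^TA^m\succ0,$$

and $\operatorname{kr}(P)\le\sum_{k=0}^{m-1}r^{2k}$.

*The row graph.* Put $L=\lfloor(m+1)/4\rfloor$. If $L=0$, take $A=0$. Otherwise, let $\mathcal W=\{1,\dots,r\}^L$. For each function $g:\mathcal W\to\{+,-\}$ we build a directed graph with edge labels in $\{1,\dots,r\}$.

The graph has two *hubs*, $h_g^+$ and $h_g^-$. For each sign $\delta$, it has a vertex $[p]^\delta$ for every prefix $p$, and a vertex $\langle q\rangle^\delta$ for every suffix $q$, of a word in $g^{-1}(\delta)$. The only identifications are

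$$[\emptyset]^\delta=h_g^\delta,\qquad [y]^\delta=\langle y\rangle^\delta\ \text{ for }y\in g^{-1}(\delta),\qquad\langle\emptyset\rangle^\delta=h_g^{-\delta}.$$

The edges with label $j$ are $[p]^\delta\to[pj]^\delta$ and $\langle jq\rangle^\delta\to\langle q\rangle^\delta$, whenever both endpoints exist. Thus a walk from a hub records a word letter by letter, and then erases it while reading it again. The construction has four properties.

* **P1:** Each vertex has at most one outgoing and at most one incoming edge with a given label.
* **P2:** If $g(y)=\delta$, there is a walk from $h_g^\delta$ to $h_g^{-\delta}$ that spells $yy$.
* **P3:** A walk of length $L$ that starts at $h_g^\delta$ spells a word in $g^{-1}(\delta)$. A walk of length $L$ that ends there spells a word in $g^{-1}(-\delta)$.
* **P4:** Any $2L$ consecutive vertices of a walk include a hub.

*The model.* Index the rows of the grid by the vertices of the disjoint union of these graphs, and the columns by $\mathcal W$. Put $X_je_a=e_b$ if there is an edge $a\to b$ with label $j$, and $X_je_a=0$ otherwise. Let $\sigma(y_1\cdots y_L)=y_2\cdots y_Ly_1$. Put $Y_je_y=e_{\sigma(y)}$ if $y_1=j$, and $Y_je_y=0$ otherwise. Then $A=\sum_jX_j\otimes Y_j$ satisfies

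$$A(e_a\otimes e_y)=X_{y_1}e_a\otimes e_{\sigma(y)}. \tag{10}$$

By P1 and the bijectivity of $\sigma$, the matrix $A$ has entries in $\{0,1\}$, with at most one nonzero entry in each row and each column. Hence $\|A\|_2\le1$.

*Nilpotency.* Suppose that $A^{4L-1}(e_a\otimes e_y)\neq0$. By (10), there is a walk of length $4L-1$ whose labels have period $L$. By P4, it visits a hub at one of the times $L,\dots,3L-1$. By periodicity, the $L$ labels before this visit and the $L$ labels after it spell the same word. By P3, $g$ takes opposite values on these two words. This contradiction shows that $A^{4L-1}=0$, and hence $A^m=0$.

*Lower bound.* Let $P$ be a certificate, and let $p(a,y)$ be its diagonal entry at $e_a\otimes e_y$. Each Kronecker product in $P$ contributes an array of rank at most one to $p$. Thus $\operatorname{rank}p\le\operatorname{kr}(P)$. Define

$$D(g,y)=p(h_g^+,y)-p(h_g^-,y).$$

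The rows of $D$ are differences of rows of $p$, so $\operatorname{rank}D\le\operatorname{kr}(P)$.

If $g(y)=\delta$, then P2 shows that $A^{2L}$ maps $e_{h_g^\delta}\otimes e_y$ to $e_{h_g^{-\delta}}\otimes e_y$. The Lyapunov function decreases strictly along this trajectory. Hence $D(g,y)$ is nonzero and has the sign $g(y)$.

Given a nonzero $\alpha\in\mathbb R^{\mathcal W}$, choose $g$ to agree with the signs of its nonzero entries. Then $\sum_yD(g,y)\alpha_y>0$. The $r^L$ columns of $D$ are therefore linearly independent, and $\operatorname{kr}(P)\ge r^L$. ∎

**Remark 4.** Consider the models with $\operatorname{kr}(A)\le r$ and $\|A^k\|_2\le\kappa\rho^k$ for all $k\ge0$, where $\kappa\ge1$ and $0<\rho<1$. Both bounds in (9) hold for this class with $m=1+\lfloor\log\kappa/\log(1/\rho)\rfloor$. Indeed, $\kappa\rho^m<1$ gives the upper bound, and $\kappa\rho^{m-1}\ge1$ places the example in the class.

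**Remark 5.** The lower bound does not use that the Lyapunov function is quadratic. If $V$ is any function that decreases strictly along the nonzero trajectories of (10), then the array $V(e_a\otimes e_y)$ has rank at least $r^L$.

**Remark 6.** A smaller grid suffices at the cost of a constant factor. By [13], there is $c>0$ such that, for every $R$, some $R\times R$ sign pattern is realized only by matrices of rank at least $cR$. Take $r=2$ and $R=2^L$, and keep only the $R$ functions $g$ given by the rows of this pattern. Each graph has $\mathcal O(R)$ vertices. After padding, we obtain two-term models on $N\times N$ grids with $\|A\|_2\le1$, with $A^m=0$ for some $m=\mathcal O(\log N)$, and with $\ell(A)=\Omega(\sqrt N)$.

## VI. Examples

### A. Case study 1: Two terms on a $4\times2$ grid

For $N=2$ we have $(c_0,c_1,c_2)=(1,-2,1)$. Direct expansion confirms Lemma 4:

$$\det M(\lambda)=\lambda^8-2(c_0+c_1+c_2)\lambda^5+(c_0c_1+c_1c_2+4c_0c_2)\lambda^2=\lambda^8.$$

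The map (6) sends $[s_0,\ s_1]$ to $[F(s_0+s_1),\ Fs_1+Gs_0]$. The matrices $F$ and $G$ and the left eigenvector are

$$F=\begin{bmatrix}1&0&0&0\\1&1&0&0\\0&1&1&0\\0&0&1&1\end{bmatrix},\quad G=\begin{bmatrix}0&1&0&0\\0&-1&-2&0\\0&1&2&1\\0&-1&-2&-1\end{bmatrix},\quad W=\begin{bmatrix}0&1\\0&0\\-1&1\\0&1\end{bmatrix}.$$

As $\theta\uparrow1$, all certificates of trace one for $\theta U$ approach the quadratic form $\tfrac14(s_{0,1}-s_{2,0}+s_{2,1}+s_{3,1})^2$. Its matrix has the maximal Kronecker rank $4$.

### B. Case study 2: Three terms on a $2\times2$ grid

With $B=e_1e_0^T$, the map (7) is

$$\begin{bmatrix}a&b\\c&d\end{bmatrix}\longmapsto\begin{bmatrix}2a-d&a+2b-c\\b&a\end{bmatrix}.$$

Up to scaling, its only conserved linear form is $a-d$. The certificates of trace one for $\theta U$ approach $\tfrac12(a-d)^2$, again of Kronecker rank $4$.

## VII. Conclusions

The compression of a QUARKS model need not pass to its Lyapunov functions. One term always admits a one-term certificate, whereas two terms can force every certificate to have the Kronecker rank of an unstructured matrix. A bound that does not depend on the grid is available for models that contract within $m$ steps, and it is necessarily exponential in $m$. These are worst-case statements about Lyapunov functions, and they do not exclude other efficient stability tests.

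Two gaps remain. For $r=2$ on grids whose sides differ by at most one, Theorem 1 leaves an interval of length at most $4N-4$ below $N^2$. In Theorem 4, the constant in the exponent is only located between $1/4$ and $2$.

## Appendix. Proof for Theorem 3

*Three terms.* With $J$, $C$ and $K$ as in Section IV-B, define

$$H_0(S)=JS+SK+CSe_0e_{N-1}^T.$$

The equation $H_0(S)=\lambda S$ is equivalent to $s_y=(\lambda I-J)^ys_0$ for $0\le y<N$, together with $M(\lambda)s_0=0$. By Lemma 4, $H_0$ is nilpotent, and its kernel is spanned by the array with columns $(-J)^yv$. This array has rank $N$. Put $H=H_0^T$. Lemmas 1 and 3 give $\ell(tH)=N^2$ for all large $t$.

*Two terms.* Write $H=\sum_{i=1}^3X_i\otimes Y_i$. We encode the three terms by the words

$$1112,\qquad1122,\qquad1222,$$

which form a comma-free code in the sense of [14]. Take three directed cycles of length four that meet only at a vertex $o$, and label them by these words, starting from $o$. The graph has ten vertices.

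For $j=1,2$, let $\widehat X_j$ be the block matrix indexed by these vertices and defined as follows. Its block $(b,a)$ is zero unless $a\to b$ is an edge with label $j$. For such an edge, the block is $X_i$ if the edge is the last one of cycle $i$, and is the identity otherwise. Define $\widehat Y_j$ in the same way from the $Y_i$, and set

$$A=\widehat X_1\otimes\widehat Y_1+\widehat X_2\otimes\widehat Y_2.$$

The grid splits into subgrids indexed by pairs $(a,b)$ of vertices. The power $A^k$ is a sum over pairs of walks of length $k$ that spell the same word. Two such walks of length four that start at $o$ follow the same cycle. Hence $A^4$ preserves the subgrid $(o,o)$ and acts on it as $H$.

Along any walk, the label $2$ is followed by the label $1$ exactly when the vertex between the two edges is $o$. Two walks that spell the same word therefore visit $o$ at the same interior times.

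Let $z$ be supported on the subgrid $(a,b)$. Let $\tau\in\{1,2,3,4\}$ be the first positive time at which a walk from $a$ reaches $o$; it depends only on $a$. For $k>\tau$, only the component of $A^\tau z$ on $(o,o)$ contributes to $A^kz$. If $H^q=0$, it follows that $A^{4q+4}=0$.

Thus $A$ is nilpotent, and Lemma 2 gives $\ell(tA)\ge\ell(t^4H)=N^2$ for all large $t$. ∎

## References

[1] B. Sinquin and M. Verhaegen, "QUARKS: Identification of large-scale Kronecker Vector-AutoRegressive models," arXiv:1609.07518.

[2] P. Massioni and M. Verhaegen, "Distributed control for identical dynamically coupled systems: A decomposition approach," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[3] A. Sootla, Y. Zheng and A. Papachristodoulou, "On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities," arXiv:1910.02469.

[4] R. Chen, H. Xiao and D. Yang, "Autoregressive models for matrix-valued time series," arXiv:1812.08916.

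[5] Z. He, R. Wang, S. Mei, Y. Mei, X. Mao and C. Chen, "Stability and stabilization of Kronecker-sum-coupled multilinear systems," arXiv:2610.25529.

[6] L. Grasedyck, "Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure," *Computing*, vol. 72, 2004.

[7] B. Sinquin, *Structured matrices for predictive control of large and multi-dimensional systems*, Ph.D. thesis, TU Delft, 2019.

[8] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761.

[9] C. F. Van Loan and N. Pitsianis, "Approximation with Kronecker products," in *Linear Algebra for Large Scale and Real-Time Applications*, Kluwer, 1993.

[10] H. R. Schwarz, "Ein Verfahren zur Stabilitätsfrage bei Matrizen-Eigenwertproblemen," *Z. Angew. Math. Phys.*, vol. 7, 1956.

[11] T. Tsiligkaridis and A. O. Hero, "Covariance estimation in high dimensions via Kronecker product expansions," *IEEE Trans. Signal Process.*, vol. 61, 2013.

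[12] R. Paturi and J. Simon, "Probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 33, 1986.

[13] N. Alon, P. Frankl and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," in *Proc. 26th IEEE Symp. Foundations of Computer Science*, 1985.

[14] S. W. Golomb, B. Gordon and L. R. Welch, "Comma-free codes," *Canad. J. Math.*, vol. 10, 1958.
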